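# Renewable Lasso with the Wrong Hessian: The Effective Gram Matrix Is $2H-M$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient-enhanced renewable lasso replaces each past batch by a gradient and a Hessian, and its theory assumes that the stored Hessian is correct on average. We ask what happens when the stored matrices target $M$ while the true Hessian is $H$, as when the master site and its clients have different covariate distributions. For sparse generalized linear models, we show that the estimator behaves like an offline lasso with Gram matrix $2H-M$. It attains the centralized rate if this matrix is positive on sparse vectors. The factor two is sharp: beyond it, the error can be worse by a power of the number of batches under every tuning rule. For strong signals, the leading error is the bias of a lasso with Gram matrix $2H-M$, and sign recovery is governed by the irrepresentable condition for that matrix. A wrong Hessian can therefore be better than the right one. Shrinking it divides the squared error by almost four, and a suitable inflation gives sign recovery for designs on which the offline lasso fails.

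## 1 Introduction

### 1.1 Background and literature review

Renewable estimation (Luo and Song, 2020) fits a model to a stream by keeping a quadratic summary of the batches already seen. The high-dimensional version of Luo et al. (2023) omits the linear term of this summary, and its error bound grows exponentially with the number of batches. Guo et al. (2026) show that the omission makes past penalties accumulate. Gao et al. (2026) and Ham et al. (2026) restore the linear term and obtain bounds that are uniform over batches.

Gao et al. also give a distributed version, in which clients send gradients and the master's Hessian stands in for everyone's. This builds on Jordan et al. (2019). On a fixed sample, such methods are known to be sensitive to differences between sites (Shamir et al., 2014; Duan et al., 2022). The streaming analyses above all require the stored matrix to estimate the true Hessian, and Gao et al. leave both heterogeneous sites and approximate Hessians open.

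Two older lines of work concern other stored matrices. Without a penalty and in fixed dimension, the update is a stochastic approximation with gain $M^{-1}/b$. Root-$b$ convergence then requires the eigenvalues of $M^{-1}H$ to exceed $1/2$ (Chung, 1954; Sacks, 1958; Fabian, 1968). With a penalty and $M$ proportional to the identity, the update is a form of regularized dual averaging (Xiao, 2010; McMahan, 2011). Steinhardt et al. (2014) prove near-optimal sparse rates for it, for small $M$ and under a strengthened irrepresentable condition on $H$. The effect of related dynamics on shrinkage bias is studied by Osher et al. (2016) and Chao and Cheng (2019).

### 1.2 Motivation and contributions

Taylor's formula suggests storing the Hessian. We ask how wrong the stored matrix may be, and whether the Hessian is even the best choice.

A heuristic calculation points to the answer. Let $e_j$ be the error after batch $j$. Apart from noise, the gradient of the surrogate loss at the $b$-th estimate is about
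$$
Me_b+(H-M)\frac1b\sum_{j<b}e_j .
$$
A lasso's error is dominated by shrinkage bias, which keeps its direction and decays like $j^{-1/2}$. The average of past errors is then $2e_b$, and the display becomes $(2H-M)e_b$.

We prove that this matrix governs the estimator in three ways.

1. **Rate.** If $2H-M$ is positive on sparse vectors, the estimator attains the centralized rate after a transient from the initial estimator (Theorem 1). The factor two and the slower exponent beyond it are sharp (Theorem 2).
2. **Error.** For strong signals, the error vector is to first order the bias of a lasso with Gram matrix $2H-M$ (Theorem 3).
3. **Selection.** Sign recovery is governed by the irrepresentable condition for $2H-M$ (Theorem 4).

The constant $1/2$ behind the first statement is classical. What is new there is that it survives the penalty in high dimensions, for a general pair $(H,M)$, and is needed only on sparse vectors. To our knowledge, the other two statements have no earlier counterpart.

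### 1.3 Notations and organization

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|v\|_Z^2=v^\top Zv$. The true parameter $\beta_0\in\mathbb R^p$ has support $S$ of size $s\ge1$, and $p\ge2$. The letters $C,c$ denote positive constants. They may depend on the fixed constants in the assumptions and theorems, but not on the dimension, sparsity, sample sizes, or numbers of sites and batches.

Section 2 defines the estimator and gives its rates. Section 3 treats its leading error and selection properties, and Section 4 concludes. The proofs are in the appendix.

## 2 Renewable estimation with a working Hessian

Given $x_i$, the response has density proportional to $\exp\{y_ix_i^\top\beta_0-g(x_i^\top\beta_0)\}$ with respect to a fixed measure. The loss is $\ell_i(\beta)=g(x_i^\top\beta)-y_ix_i^\top\beta$.

Each of $B$ batches has $n$ observations, of which the master holds $m$. Put $\pi=m/n$, $K=n/m$ and $N_b=bn$. Thus $K$ is the number of sites when they have equal size, and $K=1$ is the non-distributed case. Let $L^{(j)}$ and $L_1^{(j)}$ be the average losses over batch $j$ and over the master's part of it.

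For a scalar $\tau\ge0$ and a deterministic matrix $M_0\succeq0$, define the *working Hessian*
$$
\widehat M^{(j)}(\beta)=\tau\nabla^2L_1^{(j)}(\beta)+M_0 .
$$
The estimator $\breve\beta^{(b)}$ minimizes $\breve L^{(b)}(\beta)+\lambda_b\|\beta\|_1$, where
$$
\begin{aligned}
b\breve L^{(b)}(\beta)={}&\pi L_1^{(b)}(\beta)+\beta^\top(\nabla L^{(b)}-\pi\nabla L_1^{(b)})(\breve\beta^{(b-1)})
+\frac{1-\pi}{2}\|\beta-\breve\beta^{(b-1)}\|^2_{\widehat M^{(b)}(\breve\beta^{(b-1)})}\\
&+\sum_{j=1}^{b-1}\Big\{\beta^\top\nabla L^{(j)}(\breve\beta^{(j)})+\frac12\|\beta-\breve\beta^{(j)}\|^2_{\widehat M^{(j)}(\breve\beta^{(j)})}\Big\}.
\end{aligned}\tag{1}
$$
This is a convex problem. The choice $\tau=1$, $M_0=0$ gives the two estimators of Gao et al. (2026), for $K=1$ and $K>1$. Write $e_b=\breve\beta^{(b)}-\beta_0$ and
$$
H=\mathbb E\nabla^2L^{(j)}(\beta_0),\qquad H_1=\mathbb E\nabla^2L_1^{(j)}(\beta_0),\qquad M=\tau H_1+M_0 .
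$$

**Assumption 1.** The observations are independent and the batches are identically distributed. The law of $x_i$ may depend on the site, with $\|x_i\|_{\psi_2}\le\sigma_x$. The functions $g''$ and $|g'''|$ are bounded by $L_g$.

**Assumption 2.** For a constant $\kappa>0$, we have $H_1\succeq\kappa I$, $M\succeq\kappa I$ and $\tau+\|M_0\|\le1/\kappa$.

**Assumption 3.** The tuning parameter is $\lambda_b=A_0\sqrt{\log p/N_b}$, where $A_0>\sqrt2\,\sigma$ and $\sigma^2\ge\max_lH_{ll}$ are constants. If $K>1$, the initial estimator satisfies $\|e_0\|+\|e_0\|_1/\sqrt s\le A_1\sqrt{s\log p/m}$ with probability at least $1-Cp^{-c}$.

Assumption 1 covers linear and logistic regression. The lasso on the master's first batch is a valid initial estimator, by Theorem 1 applied to that batch alone. For $K=1$ no initial estimator is used, and we set $e_0=0$.

Let $h=\|H-\pi H_1-(1-\pi)M\|$. This is zero when $K=1$, and also when $H=H_1=M$.

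**Theorem 1.** *Suppose Assumptions 1–3 hold. Fix $0<\alpha<a<1$ and put $J=B^{\max(1-2\alpha,0)}$. There are constants $C_1,C_2$ with the following property. If $m\ge C_2KJs\log p$ and*
$$
v^\top Hv\ge a\,v^\top Mv\quad\text{whenever}\quad\|v\|_0\le k:=\lceil C_1s(1+h\sqrt K)^2J\rceil, \tag{2}
$$
*then with probability at least $1-Cp^{-c}\log(2B)$ the minimizers exist and, for all $b\le B$,*
$$
\|e_b\|\le C\sqrt s\,\lambda_b\phi_b,\qquad \|e_b\|_1\le Cs\lambda_b\phi_b^2,\qquad \phi_b:=1+(1+h\sqrt K)\,b^{1/2-\alpha}.
$$

**Remark 1.** If $2H-M$ is uniformly positive on $k$-sparse vectors, we may take $\alpha>1/2$, so that $J=1$. The rate is then the centralized one at every batch if $h\sqrt K$ is bounded, and after $(h\sqrt K)^{1/(\alpha-1/2)}$ batches otherwise.

For equal batch sizes, this improves the known results even when $M=H$. It requires $m\gtrsim Ks\log p$, whereas Gao et al. (2026) require $m\gg Ks^2\log^2p$. For $K=1$, Corollary 1 of Ham et al. (2026) requires $N_b\gtrsim s^2\log p$.

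**Remark 2.** Iterating a master-only surrogate on a fixed sample multiplies the error by about $I-M^{-1}H$, and so needs $H\prec2M$. Streaming needs the opposite inequality, $M\prec2H$.

Since $H\succeq\pi H_1$, the estimator of Gao et al. tolerates any covariate shift allowed by Assumption 1 if the master holds a fixed share $\pi>1/2$. For a smaller share, any fixed $0<\tau<2\pi$ has the same effect.

**Remark 3.** The restriction to sparse vectors matters. In a linear model, let the clients have second moment matrix $I$, and let $M=H_1=I+\mu qq^\top$ with $q_l=\pm p^{-1/2}$. For $\pi<1/2$ and large fixed $\mu$, the matrix $2H-M$ is indefinite. Yet (2) holds with $a=(1+\mu k/p)^{-1}$.

The next result shows that the threshold and the exponent cannot be improved by tuning.

**Theorem 2.** *Consider the Gaussian linear model under Assumptions 1 and 2, with $\tau=1$ and $M_0=0$. Suppose that, for a fixed $a\in(0,1/2)$, we have $Hq=aMq$ on an $s_0$-dimensional space of vectors supported on $S$, where $s_0\ge2$. Suppose also that $B\ge2$,*
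$$
m\ge CB^{1-2a}s\log p,\qquad \min_{l\in S}|\beta_{0,l}|\ge B^{1/2-a}\sqrt{s/n}.
$$
*Let $\breve\beta^{(0)}$ be any function of the first batch, and $\lambda_b$ any function of the first $b$ batches. Then with probability at least $1-2^{-s_0}-2/p$, either some minimizer fails to exist or*
$$
\max_{b\le B}\sqrt{N_b}\,\big(\|e_b\|+\|e_b\|_1/\sqrt s\big)\ge c\sqrt{s_0}\,B^{1/2-a}.
$$

**Remark 4.** If the clients' second moment matrix is $\mu H_1$, then $H=aM$ with $a=\pi+(1-\pi)\mu$, and $s_0=s$. The centralized rate would make the left side $O(\sqrt{s\log p})$. For $a<1/2$, that rate therefore fails once $B^{1-2a}\gg\log p$, so a batch-number constraint returns. The exponent $1/2-a$ matches Theorem 1 as $\alpha\uparrow a$.

## 3 The effective Gram matrix

From now on, assume that
$$
G:=2H-M\succeq\kappa I .
$$
Then $H\succeq(1/2+2\gamma)M$ for a constant $\gamma\in(0,1/4)$. Define
$$
v^*=\arg\min_v\Big\{\tfrac12v^\top Gv+\operatorname{sgn}(\beta_0)^\top v+\|v_{S^c}\|_1\Big\}. \tag{3}
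$$
For small $\lambda$, the vector $\beta_0+\lambda v^*$ is the noiseless lasso with Gram matrix $G$. With $H$ in place of $G$, (3) is the familiar bias-dominated limit of the offline lasso (Zou, 2006).

Let $b_0$ be an integer such that
$$
b_0\ge(1+h\sqrt K)^{1/\gamma},\qquad \min_{l\in S}|\beta_{0,l}|>\lambda_{b_0}(1+\|v^*\|_\infty). \tag{4}
$$
By batch $b_0$, the initial error has faded and all signals are above the threshold.

**Theorem 3.** *Suppose Assumptions 1–3 hold, $G\succeq\kappa I$ and $m\ge CKs\log p$. Then $\|v^*\|^2\asymp s$. There is an event $\mathcal E$ of probability at least $1-Cp^{-c}\log(2B)$ such that, for $b_0\le b\le B$,*
$$
\mathbb E\big[\|e_b-\lambda_bv^*\|^2\,\mathbf 1_{\mathcal E}\big]\le Cs\lambda_b^2\Big\{\frac1{\log p}+\frac{Ks\log p}{m}+\Big(\frac{b_0}b\Big)^{2\gamma}\Big\}.
$$

If $M=\tau H$, then $G=(2-\tau)H$, and $v^*$ is $(2-\tau)^{-1}$ times its value at $\tau=1$. This gives the following comparison.

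**Corollary 1.** *Let $K=1$ and $M_0=0$. Fix $\tau\in(0,2)$, write $e_b(\tau)$ for the error, and let $b_0$ satisfy (4) for both $\tau$ and $1$. Under Assumptions 1–3, if $p\to\infty$, $s\log p=o(n)$, $\log b=p^{o(1)}$ and $b/b_0\to\infty$, then*
$$
\frac{\|e_b(\tau)\|^2}{\|e_b(1)\|^2}\longrightarrow\frac1{(2-\tau)^2}\quad\text{in probability.}
$$

**Remark 5.** In the linear model, $e_b(1)$ is exactly the error of the offline lasso on all the data. Storing a small multiple of the Hessian thus gives a one-pass estimator with about a quarter of its squared error, at the same tuning parameter. That parameter may be arbitrarily close to the universal threshold $\sigma\sqrt{2\log p/N_b}$.

This reverses the unpenalized theory, where $M=H$ minimizes the asymptotic variance. It does not conflict with minimax bounds, because (4) excludes weak signals.

Now let $\iota=\|G_{S^cS}G_{SS}^{-1}\operatorname{sgn}(\beta_{0,S})\|_\infty$. With $H$ in place of $G$, this quantity decides sign recovery for the offline lasso (Zhao and Yu, 2006; Wainwright, 2009).

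**Theorem 4.** *Fix $\delta\in(0,1)$ and $\nu>0$. In addition to the conditions of Theorem 3, suppose that $B\le p^\nu$, that $A_0$ is a sufficiently large constant, and that $m\ge CKs^2\log p$. For $R=\lceil C_3s^{1/(2\gamma)}\rceil$ with a suitable constant $C_3$, the following hold with probability at least $1-Cp^{-c}$.*

*(i) If $\iota\le1-\delta$, then $\operatorname{sgn}(\breve\beta^{(b)})=\operatorname{sgn}(\beta_0)$ for all $Rb_0\le b\le B$.*

*(ii) If $\iota\ge1+\delta$, then for every integer $t\ge b_0$ with $Rt\le B$, the signs are wrong at some $b\in[t,Rt]$.*

**Corollary 2.** *Suppose $H\succeq\kappa I$ is known, as in linear regression with known covariate second moments. Take $\tau=0$ and $M_0=2H-\kappa I$. Then $G=\kappa I$ and $\iota=0$. Under the remaining conditions of Theorem 4, conclusion (i) holds whatever the correlations in $H$.*

Preconditioning (Jia and Rohe, 2015) and nonconvex penalties (Loh and Wainwright, 2017) also avoid the irrepresentable condition. Corollary 2 keeps the $\ell_1$ penalty and the data unchanged and inverts no matrix. Its price is the delay factor $R$.

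## 4 Conclusion and discussions

A renewable lasso that stores $M$ in place of $H$ is a lasso with a different design. Its rate, leading error and selected model are determined by $2H-M$. This describes the effect of covariate shift on the distributed estimator, and it makes the stored matrix a useful design choice.

The results have several limits. Batches have equal size. Theorem 2 concerns linear models whose slow directions are supported on $S$, so it proves that the threshold is sharp, but not that every indefinite $2H-M$ causes failure. The boundary $a=1/2$ is not covered. Theorems 3 and 4 need strong signals. Finally, the constants deteriorate as $\tau\to0$, and we report no simulations, so the best finite-sample choice of $\tau$ remains open.

# Supplementary Material

## A Technical proofs

Throughout, put
$$
D=H-M,\qquad D'=H-\pi H_1-(1-\pi)M,\qquad \Lambda_b=b\lambda_b,
$$
$$
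u_b=\sum_{j=1}^be_j,\qquad w_b=-\sum_{j=1}^b\nabla L^{(j)}(\beta_0).
$$
The matrices $H,H_1,M$ have operator norm at most $C$.

For an integer $k\ge1$, let $\eta=\sqrt{k\log p/m}$ and $\|v\|_\star=\|v\|+\|v\|_1/\sqrt k$. The dual norm is denoted by $\|\cdot\|_\circ$, so that $\|r\|_\infty/2\le\|r\|_\circ\le\|r\|$. For a matrix, $\|Z\|_\circ$ is the supremum of $|u^\top Zv|$ over $\|u\|_\star,\|v\|_\star\le1$.

We use Bernstein's inequality in the following form (Vershynin, 2018, Theorem 2.8.1). For independent centered variables $Z_i$ with sub-exponential norms $a_i$,
$$
\mathbb P\Big(\Big|\sum_iZ_i\Big|>x\Big)\le2\exp\Big\{-c\min\Big(\frac{x^2}{\sum_ia_i^2},\frac x{\max_ia_i}\Big)\Big\}.
$$

### A.1 Some useful lemmas

**Lemma 1 (Hessian deviations).** *Suppose $\eta\le1$. There are variables $\xi_j\ge1$, depending only on the covariates of batch $j$, such that whenever $\|\beta-\beta_0\|_\star\le\eta$,*
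$$
\|\nabla^2L^{(j)}(\beta)-H\|_\circ+\|\nabla^2L_1^{(j)}(\beta)-H_1\|_\circ\le C\eta\xi_j .
$$
*The event $\mathcal E_1=\{\sum_{j\le b}\xi_j\le3b\text{ for all }b\}$ has probability at least $1-2/p$.*

**Proof.** Sort the coordinates of a vector by magnitude and cut them into blocks of size $k$. This shows that the unit ball of $\|\cdot\|_\star$ lies in the convex hull of the $k$-sparse Euclidean unit vectors. Hence, for symmetric $Z$,
$$
\|Z\|_\circ\le2\max_{u\in\mathcal N}|u^\top Zu|,
$$
where $\mathcal N$ is a union of $1/4$-nets of the $2k$-sparse unit spheres, with $|\mathcal N|\le(9p)^{2k}$.

Let $\mathbb P_j$ denote the average over batch $j$ or over its master's part. For $u\in\mathcal N$ put $Y=(x^\top u)^2$. The variables $Y$, $g''(x^\top\beta_0)Y$ and $\min(\eta Y^2,Y)$ have bounded sub-exponential norms. By Bernstein's inequality and a union bound, all their centered averages are at most $C\eta\xi_j$ in absolute value, where $\xi_j\ge1$ and $\mathbb P(\xi_j>t)\le p^{-2t}$ for $t\ge1$. This proves the bound at $\beta_0$, and also gives $\|\mathbb P_jxx^\top\|_\circ\le C\xi_j$.

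For general $\beta$, put $\omega=\min\{1,|x^\top(\beta-\beta_0)|\}$. Then $|g''(x^\top\beta)-g''(x^\top\beta_0)|\le L_g\omega$ and $\mathbb P_j\omega^2\le C\eta^2\xi_j$. Considering $Y\le1/\eta$ and $Y>1/\eta$ separately gives
$$
\omega Y\le\omega^2/\eta+\min(\eta Y^2,Y).
$$
Since $\mathbb EY^2\le C$, it follows that $\mathbb P_j(\omega Y)\le C\eta\xi_j$ for all $u\in\mathcal N$. This proves the first claim.

Finally, $\mathbb Ep^{\xi_j-1}\le1+p^{-2}\le p$. By independence, $\mathbb P(\sum_{j\le b}\xi_j>3b)\le p^{-b}$. Sum over $b$. $\square$

**Lemma 2 (Score bound).** *Under Assumption 3 there is a constant $\theta\in(0,1/2)$ such that, if $\lambda_1\le c$, the event*
$$
\mathcal E_2=\{\|w_b\|_\infty\le(1-\theta)\Lambda_b\text{ for all }b\le B\}
$$
*has probability at least $1-Cp^{-c}\log(2B)$.*

**Proof.** Given $x_i$, the residual $\varepsilon_i=y_i-g'(x_i^\top\beta_0)$ has variance $g''(x_i^\top\beta_0)$ and cumulant generating function at most $L_gt^2/2$. Thus $Z_i=\varepsilon_ix_{il}$ is centered and sub-exponential, and
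$$
\log\mathbb Ee^{tZ_i}\le t^2\,\mathbb EZ_i^2/2+C|t|^3\qquad(|t|\le c).
$$
The batch average of $\mathbb EZ_i^2$ is $H_{ll}\le\sigma^2$.

Cover $\{1,\dots,B\}$ by $C\log(2B)$ intervals $[\bar b/(1+\theta),\bar b]$ with $\bar b$ an integer. Put $x=(1-\theta)\lambda_1/\sqrt{(1+\theta)\bar b}$. Doob's inequality with $t=x/\sigma^2$ gives
$$
\mathbb P\Big(\max_{b\le\bar b}|w_{b,l}|>\bar bx\Big)\le2\exp\Big\{-\frac{(1-\theta)^2(1-C\lambda_1)A_0^2}{2\sigma^2(1+\theta)}\log p\Big\}.
$$
Since $A_0^2>2\sigma^2$, this is at most $2p^{-1-c}$ for small $\theta$ and $\lambda_1$. Take a union bound over $l$ and the intervals. $\square$

Let $F_b(e)=b\breve L^{(b)}(\beta_0+e)$. By (1), $\nabla F_b(e)=\nabla F_b(0)+\Gamma_b(e)$, where
$$
\Gamma_b(e)=\pi\{\nabla L_1^{(b)}(\beta_0+e)-\nabla L_1^{(b)}(\beta_0)\}+Q_be,
$$
$$
Q_b=(1-\pi)\widehat M^{(b)}(\breve\beta^{(b-1)})+\sum_{j=1}^{b-1}\widehat M^{(j)}(\breve\beta^{(j)}).
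$$
Convexity gives $\langle\Gamma_b(e),e\rangle\ge e^\top Q_be\ge0$.

**Lemma 3 (Linearization).** *Work on $\mathcal E_1$. Suppose $\|e_j\|_\star\le\eta$ for $0\le j<b$, and $\|e_j\|_\star\le\zeta_j$ for $1\le j<b$, where $\zeta_j$ is nonincreasing. Put $V_1=\|e_0\|_\star$, and $V_b=\sum_{j=1}^{b-1}\zeta_j$ for $b\ge2$. Then $\|Q_b-(b-\pi)M\|_\circ\le C\eta b$ and*
$$
\nabla F_b(0)=-w_b+Du_{b-1}+D'e_{b-1}+\tilde r_b,\qquad\|\tilde r_b\|_\circ\le C\eta V_b. \tag{S.1}
$$
*If also $b\ge2$ and $\|e_b\|_\star\le\min(\eta,\zeta_{b-1})$, then for some $z_b\in\partial\|\breve\beta^{(b)}\|_1$,*
$$
bMe_b+Du_{b-1}+D'e_{b-1}+\pi(H_1-M)e_b+\Lambda_bz_b=w_b+r_b,\qquad\|r_b\|_\circ\le C\eta V_b. \tag{S.2}
$$
*In the linear model, the conditions $\|e_j\|_\star\le\eta$ are unnecessary.*

**Proof.** The bound on $Q_b$ follows from Lemma 1. A past batch $j$ contributes to $\nabla F_b(0)+w_b$ the vector
$$
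\Big\{\int_0^1\nabla^2L^{(j)}(\beta_0+te_j)\,dt-\widehat M^{(j)}(\breve\beta^{(j)})\Big\}e_j .
$$
This is $De_j$ up to an error of dual norm $C\eta\xi_j\zeta_j$. Summation by parts gives $\sum_{j<b}\xi_j\zeta_j\le3V_b$.

In the same way, the current batch contributes $D'e_{b-1}$ up to $C\eta\xi_b\|e_{b-1}\|_\star$. This error is at most $C\eta V_b$, because $\xi_b\le3b$. Thus (S.1) holds.

Next, $\Gamma_b(e_b)=\pi H_1e_b+(b-\pi)Me_b$ up to an error of dual norm $C\eta b\|e_b\|_\star\le C\eta V_b$. The optimality condition now gives (S.2). In the linear model the Hessians do not depend on $\beta$. $\square$

The next lemma is the main tool. It is an energy estimate of the kind used in passivity arguments in control theory. It does not require $I-M^{-1}H$ to be a contraction.

**Lemma 4 (Energy inequality).** *Fix $0<a'<a<1$ and $C_0\ge1$. There are constants $b_1$ and $C$ with the following property. Let $b>t\ge b_1$. Suppose vectors $d_j$ and $U_j=U_{j-1}+d_j$, and numbers $\rho_j\ge0$, satisfy for $t<j\le b$*
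$$
\langle jMd_j+DU_{j-1},d_j\rangle\le C_0(\rho_j+\|d_j\|+\|d_{j-1}\|)\|d_j\|, \tag{S.3}
$$
$$
a\|U_{j-1}\|_M^2\le\|U_{j-1}\|_H^2+C_0\rho_j^2. \tag{S.4}
$$
*Then*
$$
b^2\|d_b\|^2+\|U_{b-1}\|^2\le C\Big\{\Big(\frac bt\Big)^{2-2a'}(\|U_t\|^2+\|d_t\|^2)+\rho_b^2+\sum_{j=t+1}^b\Big(\frac bj\Big)^{2-2a'}\frac{\rho_j^2}j\Big\}.
$$

**Proof.** Put $P=H+(1-2a)M=D+2(1-a)M$ and $E_j=U_j^\top PU_j+C_0\|d_j\|^2$. By (S.4),
$$
(1-a)\|U_{j-1}\|_M^2+C_0\|d_{j-1}\|^2\le E_{j-1}+C_0\rho_j^2. \tag{S.5}
$$
Write $x=\|d_j\|_M$ and $y=\|U_{j-1}\|_M$. We have
$$
U_j^\top PU_j-U_{j-1}^\top PU_{j-1}=2\langle DU_{j-1},d_j\rangle+4(1-a)U_{j-1}^\top Md_j+d_j^\top Pd_j .
$$
Insert (S.3) and use $2\|d_{j-1}\|\|d_j\|\le\|d_{j-1}\|^2+\|d_j\|^2$. This gives
$$
E_j-E_{j-1}\le-2jx^2+4(1-a)xy+Cx^2+C\rho_jx .
$$
Let $\vartheta=(1-a)/(1-a')<1$. For $j>b_1$ with $b_1$ large, the last two terms sum to at most $2(1-\vartheta)jx^2+C\rho_j^2/j$. Also,
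$$
-2\vartheta jx^2+4(1-a)xy\le2(1-a')(1-a)y^2/j .
$$
Together with (S.5), these bounds give
$$
E_j\le\Big(1+\frac{2-2a'}j\Big)E_{j-1}+\frac{C\rho_j^2}j .
$$
Iterate this up to $b-1$, using $\prod_{i=j+1}^b\{1+(2-2a')/i\}\le(b/j)^{2-2a'}$. Then (S.5) at $j=b$ bounds $\|U_{b-1}\|^2+\|d_{b-1}\|^2$ as claimed. Finally, for large $b_1$, (S.3) gives $b\|d_b\|\le C(\|U_{b-1}\|+\|d_{b-1}\|+\rho_b)$. $\square$

**Lemma 5 (Sparse transfer).** *If (2) holds with $k\ge2$, then $a\|v\|_M^2\le\|v\|_H^2+C\|v\|_1^2/k$ for all $v$.*

**Proof.** We use Maurey's sampling argument, as in Oliveira (2016). Let $Z=H-aM$ and $v\ne0$. Draw $k$ indices $l$ independently with probabilities $|v_l|/\|v\|_1$. Let $\tilde v$ be the average of the corresponding coordinate vectors, each multiplied by $\|v\|_1\operatorname{sgn}(v_l)$. Then $\tilde v$ is $k$-sparse, so
$$
0\le\mathbb E\,\tilde v^\top Z\tilde v\le(1-1/k)\,v^\top Zv+\|Z\|\,\|v\|_1^2/k.\qquad\square
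$$

### A.2 Proof of Theorem 1

Work on the intersection $\mathcal E$ of $\mathcal E_1$, $\mathcal E_2$ and the event in Assumption 3. Put $\zeta_b=\sqrt s\lambda_b\phi_b$ and $\rho_b=b\zeta_b$. The sequence $\zeta_b$ decreases, and for $j\le b\le B$,
$$
\zeta_j\le2(b/j)^\alpha\zeta_b,\qquad\sum_{j\le b}\zeta_j\le C\rho_b,\qquad\sqrt s\,\Lambda_b\le\rho_b\le2\sqrt{k/C_1}\,\Lambda_b. \tag{S.6}
$$
The conditions of the theorem also give
$$
\zeta_1+\|e_0\|_\star\le\frac{C\eta}{\sqrt{C_1}},\qquad\eta^2\le\frac{CC_1}{C_2},\qquad\eta\|e_0\|_\star\le C\sqrt{\frac{C_1}{C_2}}\,\rho_1,\qquad\|D'e_0\|\le C\rho_1. \tag{S.7}
$$

We prove by induction that
$$
\|e_j\|\le A\zeta_j,\qquad\|e_j\|_1\le\sqrt k\,\zeta_j. \tag{S.8}
$$
The constant $A\ge1$ is chosen in Step 4. Then $C_1$ is taken large given $A$, and $C_2$ large given both. In Steps 1–4, the constants $C$ do not depend on $A$, $C_1$ or $C_2$.

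Assume (S.8) for $1\le j<b$. Then $\|e_j\|_\star\le2A\zeta_j\le\eta$, so Lemma 3 applies with envelope $2A\zeta_j$.

**Step 1 (basic inequality and cone condition).** Call $e$ *admissible* if $\langle\nabla F_b(e)+\Lambda_bz,e\rangle\le0$ for some $z\in\partial\|\beta_0+e\|_1$. For every such subgradient,
$$
\langle z,e\rangle\ge\|\beta_0+e\|_1-\|\beta_0\|_1\ge\|e\|_1-2\sqrt s\|e\|.
$$
By (S.1), (S.6) and (S.7), for large $C_2$,
$$
|\langle\tilde r_b,e\rangle|\le\rho_b\|e\|+\tfrac\theta2\Lambda_b\|e\|_1 .
$$
On $\mathcal E_2$, every admissible $e$ therefore satisfies
$$
\langle\Gamma_b(e),e\rangle+\langle Du_{b-1},e\rangle+\tfrac\theta2\Lambda_b\|e\|_1\le(3\rho_b+\|D'e_{b-1}\|)\|e\|. \tag{S.9}
$$
Put $R_b=\rho_b+\|u_{b-1}\|+\|D'e_{b-1}\|$, so that $R_b\le CA\rho_b$. Dropping the nonnegative first term of (S.9) gives, for large $C_1$,
$$
\|e\|_1\le\frac{CA\rho_b}{\Lambda_b}\|e\|\le\frac{\sqrt k}A\|e\|. \tag{S.10}
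$$
In particular, $\|e\|_\star\le2\|e\|$.

**Step 2 (a one-step bound and existence).** For $b\ge2$ and small $\eta$, Lemma 3 gives
$$
\langle\Gamma_b(e),e\rangle\ge(b-\pi)\|e\|_M^2-C\eta b\|e\|^2\ge\kappa b\|e\|^2/4. \tag{S.11}
$$
For $b=1$ and $e\ne0$, put $t=\min(1,\eta/\|e\|_\star)$. Monotonicity of the gradient and Lemma 1 give
$$
\langle\Gamma_1(e),e\rangle\ge\pi t(\|e\|_{H_1}^2-C\eta\|e\|^2)+(1-\pi)(\|e\|_M^2-C\eta\|e\|^2)\ge\kappa t\|e\|^2/2 .
$$
By (S.9), $t\|e\|_\star\le CR_1\le C\zeta_1<\eta$, so $t=1$. In both cases, every admissible $e$ satisfies
$$
b\|e\|\le CR_b. \tag{S.12}
$$

A minimizer of the penalized objective over a ball centered at $\beta_0$ is admissible. By (S.12), it is interior when the ball is large, and so it is a global minimizer. Every global minimizer is admissible, so (S.9)–(S.12) apply to $e_b$.

**Step 3 (conditions of the energy inequality).** Let $b\ge2$. By (S.12), $\eta b\|e_b\|\le C\eta A\rho_b\le\rho_b$. Combining (S.9) with the first inequality of (S.11) gives
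$$
\langle bMe_b+Du_{b-1},e_b\rangle\le C(\rho_b+\|e_b\|+\|e_{b-1}\|)\|e_b\|.
$$
By (S.6) and (S.8), $\|u_{b-1}\|_1\le C\sqrt k\rho_b$. Lemma 5 then gives $a\|u_{b-1}\|_M^2\le\|u_{b-1}\|_H^2+C\rho_b^2$.

The same arguments apply at each earlier index. Thus (S.3) and (S.4) hold for $2\le j\le b$, with $d_j=e_j$, $U_j=u_j$ and a constant $C_0$ that does not depend on $A$.

**Step 4 (closing the induction).** Take $a'=(a+\alpha)/2$ and let $b_1$ be given by Lemma 4. For $b\le b_1$, iterating (S.12) a bounded number of times gives $\|e_b\|\le C\zeta_b$.

For $b>b_1$, apply Lemma 4 with $t=b_1$. Since $\rho_j\le2(j/b)^{1-\alpha}\rho_b$ and $a'>\alpha$,
$$
b^2\|e_b\|^2\le Cb^{2-2a'}\zeta_1^2+C\rho_b^2\Big\{1+\sum_{j\le b}\frac{(j/b)^{2(a'-\alpha)}}j\Big\}\le C\rho_b^2 .
$$
Hence $\|e_b\|\le C\zeta_b$ in both cases. Choosing $A$ at least this large proves the first part of (S.8), and (S.10) gives the second. The first inequality of (S.10) also yields $\|e_b\|_1\le C\zeta_b^2/\lambda_b=Cs\lambda_b\phi_b^2$. $\square$

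### A.3 Proof of Theorem 2

Take $k=s$. Then $\eta B^{1/2-a}$ is below any prescribed constant, by the condition on $m$. Let $\mathcal F$ be the event that all minimizers exist and
$$
\|e_b\|_\star\le\zeta_b:=c_0B^{1/2-a}\sqrt{s_0/N_b}\qquad(b\le B),
$$
where $c_0<1$. It suffices to show $\mathbb P(\mathcal F\cap\mathcal E_1)\le2^{-s_0}$ for small $c_0$.

**Step 1 (removing the penalty).** Choose an $(s_0-1)$-dimensional subspace of the given space that is orthogonal to $\operatorname{sgn}(\beta_0)$. Let $\Pi$ be the orthogonal projection onto it.

On $\mathcal F$ the signs on $S$ are correct, so $\Pi z_b=0$ whatever $\lambda_b$ is. Here $M=H_1$, $D'=D$ and $\Pi D=-(1-a)\Pi M$. Put $\chi_b=\Pi Me_b$ and $X_b=\sum_{j=1}^b\chi_j$. On $\mathcal F\cap\mathcal E_1$, (S.2) becomes
$$
b\chi_b=(1-a)(X_{b-1}+\chi_{b-1})+\Pi(w_b+r_b),\qquad2\le b\le B,
$$
with $\|\Pi r_b\|\le2\|r_b\|_\circ\le C\eta\zeta_1\sqrt b$.

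**Step 2 (solving the recursion).** By linearity,
$$
X_B=\omega_1\chi_1+\sum_{j=2}^B\omega_j\Pi(w_j+r_j)
$$
with deterministic scalars $\omega_j$.

To estimate $\omega_j$ for $j\ge2$, consider the scalar response to a unit input at time $j$. It starts at $\chi_j=X_j=1/j$, stays nonnegative, and satisfies $\chi_b\le2X_{b-1}/b$ for $b>j$. Hence $1\le X_{j+1}/X_j\le2$ and, for $b\ge j+2$,
$$
1+\frac{1-a}b\le\frac{X_b}{X_{b-1}}\le1+\frac{1-a}b+\frac4{b^2}.
$$
It follows that $\omega_j\asymp(B/j)^{1-a}/j$.

On $\mathcal F\cap\mathcal E_1$ we have $\|X_B\|\le C\zeta_1\sqrt B$. Since $a<1/2$, we also have $\sum_{j\ge2}\omega_j\|\Pi r_j\|\le C\eta\zeta_1B^{1-a}\le C\zeta_1\sqrt B$. Therefore
$$
\Big\|\omega_1\chi_1+\sum_{j=2}^B\omega_j\Pi w_j\Big\|\le Cc_0B^{1-a}\sqrt{s_0/n}. \tag{S.13}
$$

**Step 3 (anti-concentration).** Condition on the first batch and on all covariates. This fixes $\chi_1$ and the event $\mathcal E_1$, and the vector in (S.13) is then Gaussian.

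The noise of the second batch enters with coefficient $\sum_{j\ge2}\omega_j\ge cB^{1-a}$. On $\mathcal E_1$, we have $q^\top\nabla^2L^{(2)}q\ge a\kappa/2$ for unit vectors $q$ in the range of $\Pi$. So the conditional covariance is at least $cB^{2-2a}/n$ times the identity on that range.

Bounding the density by its maximum shows that (S.13) has conditional probability at most $(Cc_0)^{s_0-1}$. This is at most $2^{-s_0}$ for small $c_0$. $\square$

### A.4 Proof of Theorem 3

Apply Theorem 1 with $a=1/2+2\gamma$ and $\alpha=1/2+\gamma$, and work on $\mathcal E$. Condition (2) holds for every $k$, so we may enlarge $C_1$. We have $\eta^2\le CKs\log p/m$, and (4) gives $\phi_b\le2$ for $b\ge b_0$.

**Step 1 (centering the recursion).** Note that $G=M+2D$ and $|2\Lambda_b-\sum_{j<b}\lambda_j|\le2\lambda_1$. For any $v$ with $\|v\|\le C\sqrt s$ and any $b>b_0$, (S.2) therefore gives
$$
bM(e_b-\lambda_bv)+D\sum_{j<b}(e_j-\lambda_jv)+\Lambda_b(z_b+Gv)=w_b+r_b', \tag{S.14}
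$$
where
$$
r_b'=r_b-D'e_{b-1}-\pi(H_1-M)e_b+\Big(2\Lambda_b-\sum_{j<b}\lambda_j\Big)Dv,
$$
$$
\|r_b'\|_\circ\le C\sqrt s\,\Lambda_b(\eta+b^{-1/2}).
$$
In particular, $\|r_b'\|_\circ/\sqrt k\le C\Lambda_b/\sqrt{C_1}$, with $C$ independent of $C_1$.

We record a consequence of Lemma 4 with $a'=\alpha$, for which (S.4) is now automatic. Suppose $t\ge b_1$, $\|U_t\|+\|d_t\|\le C\sqrt s\Lambda_t$, and for $t<j\le b$,
$$
\langle jMd_j+DU_{j-1},d_j\rangle\le\{\psi_j+C\sqrt s\Lambda_j(\eta+j^{-1/2})\}\|d_j\|, \tag{S.15}
$$
where $\psi_j\ge0$. Since $\Lambda_j=\lambda_1\sqrt j$, the lemma gives
$$
b^2\|d_b\|^2+\|U_{b-1}\|^2\le Cs\Lambda_b^2\{\eta^2+(t/b)^{2\gamma}\}+C\psi_b^2+C\sum_{j=t+1}^b\Big(\frac bj\Big)^{1-2\gamma}\frac{\psi_j^2}j. \tag{S.16}
$$

**Step 2 (the limiting subgradient).** Put $z^*=-Gv^*$. Optimality in (3) gives $z_S^*=\operatorname{sgn}(\beta_{0,S})$ and $z^*_{S^c}\in\partial\|v^*_{S^c}\|_1$. Hence
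$$
\kappa\|v^*\|^2\le-\langle z^*,v^*\rangle\le\sqrt s\|v^*\|,\qquad\sqrt s\le\|z^*\|\le C\|v^*\|.
$$
Thus $\|v^*\|\asymp\|z^*\|\asymp\sqrt s$. The deterministic set $T=\{l:|z_l^*|>\theta/2\}$ contains the supports of $\beta_0$ and $v^*$. It has size at most $Cs$, which is at most $k$ for large $C_1$.

**Step 3 (comparison).** Let $d_j=e_j-\lambda_jv^*$ and $U_j=\sum_{i\le j}d_i$. For $j\ge b_0$, (4) implies $z^*\in\partial\|\beta_0+\lambda_jv^*\|_1$. Coordinatewise monotonicity of the subdifferential gives
$$
\langle z_j-z^*,d_j\rangle\ge(1-\theta/2)\|d_{j,T^c}\|_1 .
$$
For $j>b_0$ and large $C_1$,
$$
\langle w_j+r_j',d_j\rangle\le(\|w_{j,T}\|+2\|r_j'\|_\circ)\|d_j\|+(1-\theta/2)\Lambda_j\|d_{j,T^c}\|_1 .
$$
Take the inner product of (S.14), for $v=v^*$, with $d_j$. The $\ell_1$ terms cancel, which proves (S.15) with $\psi_j=\|w_{j,T}\|$.

Let $t=\max(b_0,b_1)$. Theorem 1 and (S.6) give $\|U_t\|+\|d_t\|\le C\sqrt s\Lambda_t$. Also,
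$$
\mathbb E\psi_j^2\le Csj/n\le Cs\Lambda_j^2/\log p .
$$
Taking expectations in (S.16) proves the theorem for $b>t$. For $b_0\le b\le t$, the ratio $b_0/b$ is bounded below, and the claim follows from Theorem 1. $\square$

### A.5 Proof of Theorem 4

We adapt the primal–dual witness construction of Wainwright (2009) to the whole trajectory. The setting is that of Section A.4.

**Step 1 (an oracle trajectory).** Let $v^\circ$ be supported on $S$ with $v_S^\circ=-G_{SS}^{-1}\operatorname{sgn}(\beta_{0,S})$, and put $z^\circ=-Gv^\circ$. Then $\|v^\circ\|\le C\sqrt s$ and $\|z^\circ_{S^c}\|_\infty=\iota$. If $\iota<1$, then $v^\circ=v^*$.

Define vectors $f_b$ supported on $S$, and vectors $\tilde z_b$, by
$$
\Big(bMf_b+D\sum_{j<b}f_j\Big)_S=w_{b,S},\qquad\Lambda_b(\tilde z_b-z^\circ)=w_b-bMf_b-D\sum_{j<b}f_j .
$$
Then $\tilde z_{b,S}=\operatorname{sgn}(\beta_{0,S})$. Put $d_b=e_b-\lambda_bv^\circ-f_b$ and $U_b=\sum_{j\le b}d_j$. For $b>b_0$, (S.14) becomes
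$$
bMd_b+DU_{b-1}+\Lambda_b(z_b-\tilde z_b)=r_b'. \tag{S.17}
$$

**Step 2 (coordinatewise noise bounds).** The sequence $f_b$ is linear in the increments $w_i-w_{i-1}$. Consider its response to an input equal to a fixed vector $y$ from time $i$ on, and to zero before. This response satisfies (S.3) with $\rho_j=\|y\|$.

Apply Lemma 4 with $t=\max(i-1,b_1)$, and use the recursion directly for the first $b_1$ steps. This gives, for the response,
$$
b\|f_b\|+\Big\|\sum_{j<b}f_j\Big\|\le C(b/i)^{1/2-\gamma}\|y\|.
$$
Consequently, each coordinate of $bf_b$ and of $\Lambda_b(\tilde z_b-z^\circ)$ has the form $\sum_{i\le b}\langle c_i,w_i-w_{i-1}\rangle$. The vectors $c_i$ are deterministic, and $\sum_i\|c_i\|^2\le Cb$ with $C$ independent of $A_0$.

By Bernstein's inequality, such a sum exceeds $\delta\Lambda_b/2$ in absolute value with probability at most $2\exp(-c\delta^2A_0^2\log p)$. For large $A_0$, a union bound shows that with probability at least $1-Cp^{-c}$,
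$$
\|f_b\|_\infty\le\lambda_b/2,\qquad\|\tilde z_b-z^\circ\|_\infty\le\delta/2\qquad(b\le B). \tag{S.18}
$$
Work on this event and $\mathcal E$. Then $\|U_t\|+\|d_t\|\le C\sqrt s\Lambda_t$ for all $b_0\le t\le B$.

**Step 3 (convergence to the oracle).** Suppose that (S.15) holds with $\psi_j=0$ on $(t,b]$, where $t\ge\max(b_0,b_1)$. By (S.16) and (S.17),
$$
\frac{\|d_b\|}{\lambda_b}+\|z_b-\tilde z_b\|_\infty\le C\sqrt s\,\{\eta+(t/b)^\gamma\}\le\frac\delta4, \tag{S.19}
$$
provided that $m\ge CKs^2\log p$ and $b/t\ge Cs^{1/(2\gamma)}$ with large constants.

**Step 4 (conclusion).** In case (i), (4) and (S.18) give, for $j\ge b_0$,
$$
\tilde z_j\in\partial\|\beta_0+\lambda_jv^\circ+f_j\|_1,\qquad\|\tilde z_{j,S^c}\|_\infty\le1-\delta/2 .
$$
Thus $\langle z_j-\tilde z_j,d_j\rangle\ge(\delta/2)\|d_{j,S^c}\|_1$. For large $C_1$,
$$
\langle r_j',d_j\rangle\le2\|r_j'\|_\circ\|d_j\|+(\delta/2)\Lambda_j\|d_{j,S^c}\|_1 .
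$$
So (S.17) implies (S.15) with $\psi_j=0$, and (S.19) holds for $b\ge Rb_0$. It gives $\|z_{b,S^c}\|_\infty<1$, and hence $\breve\beta^{(b)}_{S^c}=0$. It also gives $\|e_b\|_\infty\le\lambda_b(\|v^*\|_\infty+1)$, so the signs on $S$ are correct by (4).

In case (ii), suppose the signs are correct throughout $[t,Rt]$. On this interval $d_j$ is supported on $S$, where $z_j=\tilde z_j$. Therefore (S.17) again implies (S.15) with $\psi_j=0$. Apply (S.19) from $\max(t,b_1)$ to $b=Rt$. With (S.18), it yields
$$
\|z_b\|_\infty\ge\iota-3\delta/4>1,
$$
which is impossible for a subgradient of the $\ell_1$ norm. $\square$
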